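\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\ell_{\mathrm{p}}}
\newcommand{\lr}{\ell_{\mathrm{r}}}
\newcommand{\Lp}{\Lcal_{\mathrm{p}}}
\newcommand{\Lr}{\Lcal_{\mathrm{r}}}
\newcommand{\Ls}{\Lcal_{\mathrm{s}}}
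\newcommand{\hLr}{\widehat{\Lcal}_{\mathrm{r}}}
\newcommand{\hLs}{\widehat{\Lcal}_{\mathrm{s}}}

\title{The Optimal Approximation Factor in\\ Agnostic Precision and Recall Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that predicts sets of labels is judged by two objectives, \emph{precision} and \emph{recall}. If the training data shows only one correct label per input, precision cannot be estimated, and a learner can match the best hypothesis of a finite class only up to a multiplicative factor. Cohen, Mansour, Moran and Shao asked for the smallest such factor for the average of the two losses, and placed it between $1.05$ and $5$. In this work, we show that it equals $1+1/\sqrt2\approx1.707$. We also determine what can be achieved by proper learners, which must return a member of the class. Their optimal factor is $3$. Against a hypothesis with precision and recall losses $(p,r)$ they can guarantee $(2p+2r,r)$, which is tight and improves on the known $(5p+5r,r)$. Both upper bounds replace precision by objectives that do generalize, and treat the result as a multi-objective learning problem.
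\end{abstract}

\section{Introduction}
Many prediction tasks ask for a set: the objects in an image, or the items that a user will like. A good prediction contains few wrong labels and misses few correct ones. The available data, however, is often one-sided. It records some correct labels and says nothing about the others.

\citet{cohen2025} formalized this situation in a PAC model in which every training input comes with one uniformly random correct label. They showed that the usual additive guarantee of agnostic learning is impossible there. For the average of precision loss and recall loss, they gave a learner that comes within a factor $5$ of the best hypothesis of any finite class, and proved that no learner beats the factor $1.05$. They posed the value of the optimal factor as an open problem, along with the corresponding question for pairs of losses.

For proper learners, one step of our analysis uses the theory of multi-objective generalization of \citet{sukenik2022}. Its central observation is that statistical control is needed only for the individual objectives. After one union bound, all scalarizations are available at no further cost, and the empirical Pareto-front covers the true one, although it may also contain spurious points. That work names precision as an objective to which the theory does not apply. We show that precision can be traded for other objectives that do generalize, and we compute the exact price of the trade.

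Specifically, we prove three results.
1)~The factor $1+1/\sqrt2$ is achievable for every finite class.
2)~No smaller factor is achievable, already for a class of two hypotheses. This settles the problem for the average loss.
3)~For proper learners we determine the optimal guarantee for pairs of losses, and the optimal factor for every weighted average. For equal weights it is $3$, so combining hypotheses is strictly more powerful than selecting one.

\section{Notation and background}\label{sec:background}
We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For a distribution $\nu$ and a function $f$, the mean of $f$ is denoted by $\nu(f)$. A set is \emph{regular} if it is finite and non-empty, and $u_T$ is the uniform distribution on a regular set $T$. Throughout,
\[
\alpha=1+\tfrac{1}{\sqrt2},\qquad \beta=\alpha-1=\tfrac1{\sqrt2}.
\]

\subsection{Learning precision and recall}
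We follow \citet{cohen2025}. Let $\Xcal$ be an input set and $\Ycal$ a label set. To avoid questions of measurability we take both to be countable. None of our upper bounds depends on their sizes. The \emph{precision loss} and \emph{recall loss} of a prediction $B\subset\Ycal$ for a regular set $T$ of correct labels are
\[
\lp(B,T)=\frac{|B\setminus T|}{|B|},\qquad \lr(B,T)=\frac{|T\setminus B|}{|T|}=1-u_T(B),
\]
where $\lp=0$ for empty $B$ and $\lp=1$ for infinite $B$. We work with the sum $\ell=\lp+\lr$, which has the same approximation factors as the average. Note that
\begin{equation}\label{eq:trivial}
\ell(\Ycal,T)\le1,\qquad\text{and}\qquad \ell(B,T)\ge1\ \text{ if $B$ is not regular.}
\end{equation}

A learning problem consists of an unknown distribution $\Dcal$ on $\Xcal$ and an unknown \emph{target}, which assigns a regular set $T(x)$ to each input. The learner receives $n$ independent examples $(x_t,v_t)$ with $x_t\sim\Dcal$ and $v_t\sim u_{T(x_t)}$. A \emph{predictor} is a map $g:\Xcal\to2^{\Ycal}$. Its loss is $\Lcal(g)=\E_{x\sim\Dcal}\,\ell(g(x),T(x))$, and $\Lp(g)$ and $\Lr(g)$ are defined in the same way. A \emph{randomized predictor} assigns to each input a distribution over sets, and its loss averages over that distribution, too. The learner knows a finite class $\Hcal$ of predictors and competes with $\opt=\min_{h\in\Hcal}\Lcal(h)$. It is \emph{proper} if it always returns an element of $\Hcal$.

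\begin{definition}\label{def:achievable}
A factor $\alpha'$ is \emph{achievable} if there is a polynomial $P$ such that every finite class $\Hcal$ has a learner with the following property. For all $\eps,\delta>0$, all $\Dcal$ and all targets, given $P(\log|\Hcal|,1/\eps,1/\delta)$ examples, it returns with probability at least $1-\delta$ a predictor $g$ with $\Lcal(g)\le\alpha'\opt+\eps$.
\end{definition}

Similarly, one writes $(p,r)\Rightarrow(p',r')$ if, whenever some $h\in\Hcal$ has precision and recall losses $(p,r)$, a learner that is given $p$ and $r$ can ensure $\Lp(g)\le p'+\eps$ and $\Lr(g)\le r'+\eps$ in the same sense.

\subsection{Multi-objective generalization}\label{sec:mog}
Consider objectives $\Lcal_1,\dots,\Lcal_N$ on $\Hcal$ whose empirical estimates are all accurate to within $\Ccal$, uniformly over $\Hcal$. A hypothesis is \emph{empirically Pareto-optimal} if no other one is at least as good in all empirical objectives and better in one. \citet{sukenik2022} draw two conclusions from this single event. First, excess bounds hold simultaneously for all Lipschitz scalarizations of the objectives. Second, for every Pareto-optimal $h$ there is an empirically Pareto-optimal $g$ with $\Lcal_i(g)\le\Lcal_i(h)+2\Ccal$ for all $i$. They also show that the converse of the second statement fails.

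In our setting, recall has such an estimate, namely $\hLr(g)=\frac1n\sum_t\one\{v_t\notin g(x_t)\}$. Precision has none. It depends on the size of $T(x)$, which a single label does not reveal.

\section{Related work}
The closest work is that of \citet{cohen2025}. Besides treating the realizable case, they obtain the factor $5$ and the implication $(p,r)\Rightarrow(5p+5r,r)$ from $O(\eps^{-2}\log(|\Hcal|/\delta))$ examples, by minimizing a surrogate loss built from pairs of hypotheses. To our knowledge, neither these bounds nor their lower bound of $1.05$ have been improved. Our proper learner also uses pairwise tests, but different ones. The same authors later studied an online model \citep{cohen2026}, in which the learner also receives feedback on its precision.

Multiplicative factors arise for a similar reason in density estimation under total variation. There the optimal factor is $3$ for proper and $2$ for improper learners \citep{yatracos1985,bousquet2019}. \citet{kale2026} and \citet{aamand2026} recently attained the factor $2$ with optimal sample size, by running multiplicative weights over constraints indexed by the hypotheses. The outer loop of our improper learner has this form as well. It is an instance of approachability \citep{blackwell1956,cesabianchi2006}, and choosing a prediction jointly with a loss estimator by a minimax argument follows \citet{lattimore2020}. Our main contribution is the inner step, Lemma~\ref{lem:rounding}, which determines the factor. Its proof uses a random partition of the integers that is classical: it is the partition at the record times of an i.i.d.\ sequence \citep{renyi1962}.

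\section{Main results}
In this section we state and discuss our results, first for arbitrary learners and then for proper ones. The lower bounds are proved here. For the upper bounds we give sketches, and complete proofs in Appendix~\ref{sec:proofs}.

\subsection{The optimal factor}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\Hcal$ be finite and $\eps,\delta\in(0,\frac12)$.

a) There is a learner that uses $O\big(\eps^{-2}\log\frac{|\Hcal|}{\delta}\big)$ examples and returns a randomized predictor $g$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Lcal(g)\le\Big(1+\frac1{\sqrt2}\Big)\opt+\eps .
\end{equation}

b) There is a learner that uses $O\big(\eps^{-4}\log\frac1\delta\,\log\frac{|\Hcal|}{\eps\delta}\big)$ examples and returns a predictor $g:\Xcal\to2^\Ycal$ for which \eqref{eq:main} holds with probability at least $1-\delta$.
\end{theorem}

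The proof introduces one objective for each hypothesis $h$. It is an upper bound on $\Lcal(g)-\alpha\Lcal(h)$ that, unlike this difference, is the mean of a bounded function of an example. To define it, fix an input $x$ and let $U$ be the union of the regular sets among $h(x)$, $h\in\Hcal$. A \emph{prediction rule} at $x$ is a distribution $\mu$ over the set $\Ycal$ and the non-empty subsets of $U$.

\begin{definition}
A \emph{certificate} for a prediction rule $\mu$ against a set $A$ is a function $f:\Ycal\to[-400,400]$ that is constant outside $U$ and fulfills
\begin{equation}\label{eq:certificate}
\E_{B\sim\mu}\,\ell(B,T)-\alpha\,\ell(A,T)\le u_T(f)\qquad\text{for all regular }T\subset\Ycal .
\end{equation}
\end{definition}

\begin{lemma}[Rounding a Label Distribution]\label{lem:rounding}
For every input $x$ and every distribution $\nu$ on $\Ycal$ there is a prediction rule $\mu$ that has, for each $h\in\Hcal$, a certificate $f_h$ against $h(x)$ with $\nu(f_h)\le0$.
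\end{lemma}

In particular, suppose that $T$ is random and that we know only the distribution $\nu=\E\,u_T$ of the observed label. Then $\mu$ is within a factor $\alpha$ of every hypothesis, whichever law of $T$ produced $\nu$.

\medskip\noindent\textbf{Proof sketch.}
For the lemma, sort the labels by decreasing probability. The rule $\mu$ predicts a random initial segment, or all of $\Ycal$. An initial segment may look better under $\nu$ than it really is, so $\mu$ has to hedge between segments of different lengths. We give an explicit response $\mu$ to any distribution over the length of a competing segment. Cutting the label axis at random places reduces its analysis to an inequality in four real variables. A fixed point then yields one rule that works against all initial segments. Optimality at the fixed point forces this rule to be spread out, and this implies that no other set is a stronger competitor.

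For part a) of the theorem, the minimax theorem turns the lemma into a statement about linear scalarizations: for any weights on $\Hcal$, the weighted sum of the certificates can be made non-positive at every label. We solve one such scalarized problem per example and update the weights multiplicatively. As in Section~\ref{sec:mog}, the statistical cost is one union bound over the objectives, however many scalarizations are used. For b), we round independently at all rare inputs and treat the frequent inputs separately.

\medskip
The next theorem shows that the factor cannot be lowered, regardless of the number of examples.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a class of two hypotheses with the following property. For every $\alpha'\in[0,\alpha)$, every sample size $n$ and every learner, which may be randomized and may return a randomized predictor $g$, there are a distribution $\Dcal$ and a target with
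\[
\E\,\Lcal(g)\ge\alpha'\,\opt+\tfrac13(\alpha-\alpha').
\]
\end{theorem}

\noindent\textbf{Proof.}
Put $c=\sqrt2-1$, so that $c+c^2=1-c=1/\alpha$. Let $\Xcal=\N\times\N$ and $\Ycal=\N$. On inputs with first coordinate $s$, let $A=[s]$ and $C=\{s+1,\dots,s+s^2\}$, and let $h_1$ predict $A$ and $h_2$ predict $A\cup C$. Let $\Dcal$ be uniform on $\{s\}\times[s]$. All $o(1)$ terms refer to $s\to\infty$ with $n$ fixed. Put $t=\lfloor s/\sqrt2\rfloor$ and $b=t/(s+t)=c+o(1)$.

We choose one of two worlds at random, and then draw the sets $T(x)$ independently for all $x$ in the support of $\Dcal$.
\begin{itemize}
\item World 1 has probability $1-c$. Here $T(x)$ is the union of $A$ and a uniformly random $t$-subset of $C$.
\item World 2 has probability $c$. Here $T(x)=C$ with probability $b$, and otherwise $T(x)$ is a uniformly random singleton in $A$.
\end{itemize}
In world 1 the loss of $h_1$ is $b$. In world 2 the expected loss of $h_2$ is at most $1-b+1/s$. Hence $\E\,\opt\le2c(1-c)+o(1)$.

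In both worlds an observed label has distribution $(1-b)u_A+b\,u_C$. With probability $1-o(1)$ the training inputs are distinct. Given such inputs, the training labels are independent of the world and of the targets at all unseen inputs, and the unseen inputs have mass $1-o(1)$. At an unseen input the prediction $B$ is therefore independent of $T(x)$. A label in $A$ belongs to $T(x)$ with probability $1-c+o(1)$, a label in $C$ with probability $c^2+o(1)$, and no other label ever does.

For regular $B$, let $\theta=|B\cap A|/|B|$ and $\zeta=|B\cap C|/s^2$. Then $\theta\zeta\le1/s$, and $(1-\theta)(1-\zeta)\ge0$ gives $\zeta\le1-\theta+1/s$. Expected precision plus expected recall is thus at most
\[
\big[\theta(1-c)+(1-\theta)c^2\big]+\big[1-c+c(1-\theta)\big]+o(1)=2(1-c)+o(1),
\]
uniformly in $B$. So $B$ has expected loss at least $2c-o(1)$. By \eqref{eq:trivial} this also holds if $B$ is not regular. Altogether,
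\[
\E[\Lcal(g)-\alpha'\opt]\ge2c(1-c)(\alpha-\alpha')-o(1).
\]
Since $2c(1-c)>\frac13$, the claim holds for large $s$ and some realization of the target. \qed

\paragraph{Discussion.}
A guarantee as in Definition~\ref{def:achievable} implies $\E\,\Lcal(g)\le\alpha'\opt+\eps+2\delta$. Theorems~\ref{thm:upper}\,b) and~\ref{thm:lower} therefore show that \emph{a factor is achievable if and only if it is at least $1+1/\sqrt2$.} The hard instance has labels on two very different scales. The data is consistent with the small hypothesis being precise, and also with the large one being fairly precise, but only one of the two is true. The upper bound shows that nothing is harder than this: more hypotheses, more scales and arbitrary overlaps do not increase the factor.

\subsection{Pareto excess bounds for proper learners}
For proper learning, two objectives suffice. For sets $A,B\subset\Ycal$, define a test $\psi_{A,B}:\Ycal\to[-1,1]$ by
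\[
\psi_{A,B}=\frac{|B\setminus A|}{|B|}\,\one_A-\frac{|A|}{|B|}\,\one_{B\setminus A}
\qquad\text{if $A,B$ are regular and }|A|<|B| .
\]
Let $\psi_{A,B}=1$ if $B$ is infinite, and $\psi_{A,B}=0$ in all remaining cases. The \emph{surrogate precision loss} and its empirical estimate are
\[
\Ls(g)=\max_{h\in\Hcal}\ \E_{(x,v)}\,\psi_{h(x),g(x)}(v),\qquad
\hLs(g)=\max_{h\in\Hcal}\ \frac1n\sum_{t=1}^n\psi_{h(x_t),g(x_t)}(v_t).
\]

\begin{theorem}[Pareto Excess Bound]\label{thm:proper}
Let $\Ccal=\sqrt{2\ln(4|\Hcal|^2/\delta)/n}$. With probability at least $1-\delta$, both of the following statements hold.

a) For every $h\in\Hcal$ there is a $g\in\Hcal$ that is empirically Pareto-optimal for $(\hLs,\hLr)$ and fulfills
\[
\Lp(g)\le2\Lp(h)+2\Lr(h)+4\Ccal,\qquad \Lr(g)\le\Lr(h)+2\Ccal .
\]

b) For all $p,r$ such that some $h\in\Hcal$ has $\Lp(h)\le p$ and $\Lr(h)\le r$, every $g\in\Hcal$ that minimizes $\hLs$ subject to $\hLr\le r+\Ccal$ fulfills $\Lp(g)\le2p+2r+4\Ccal$ and $\Lr(g)\le r+2\Ccal$.
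\end{theorem}

\noindent\textbf{Proof sketch.}
A computation for a single input shows that, for all $g,h\in\Hcal$,
\begin{equation}\label{eq:sandwich}
\Ls(g)\ \le\ \Lp(g)\ \le\ \Ls(g)+\Lr(g)+\Lcal(h).
\end{equation}
Both $\Ls$ and $\Lr$ generalize. We apply the argument of \citet{sukenik2022} to this pair and translate back with \eqref{eq:sandwich}.

\begin{theorem}[Tightness for Proper Learners]\label{thm:properlower}
There is a class of two hypotheses with the following property. Let $p,r\ge0$ with $p+r\le\frac12$, and let $\eta>0$. For every $n$ and every proper learner there are a distribution and a target such that one hypothesis has losses at most $(p,r)$, but with probability at least $\frac12-\eta$ the learner returns a $g$ with $\Lp(g)\ge2p+2r-\eta$ and $\Lr(g)\ge r$.
\end{theorem}

\noindent\textbf{Proof.}
Let $\Ycal=\{0,1,2,\dots\}$. For each $s\in\N$ there are four groups of $s$ inputs, $P_1,P_2,R_1,R_2$. On $P_\sigma$, the hypothesis $h_\sigma$ predicts $[s]$. On $R_\sigma$, it predicts $\{0\}$. On both groups the other hypothesis, $h_{3-\sigma}$, predicts $[s^2]$. There is also one neutral input, at which both hypotheses and the target are $\{0\}$. Fix a large $s$. Let $\Dcal$ spread mass $p$ uniformly over each $P_\sigma$ and mass $r$ over each $R_\sigma$, and put the rest on the neutral input.

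In world $j\in\{1,2\}$ the targets are drawn independently according to the following table. Its last two columns give the pair $(\lp,\lr)$.
\[
\begin{array}{llll}
\text{group}&T(x)&h_j&h_{3-j}\\\hline
P_j&[s]&(0,\,0)&(1-\frac1s,\,0)\\[2pt]
P_{3-j}&\text{a random singleton in }[s]&(1-\frac1{s^2},\,0)&(1-\frac1s,\,0)\\[2pt]
R_j&\{0\}\cup\text{a random $s$-subset of }[s^2]&(0,\,\frac{s}{s+1})&(1-\frac1s,\,\frac1{s+1})\\[2pt]
R_{3-j}&[s^2]&(0,\,0)&(1,\,1)
\end{array}
\]
So $h_j$ has losses at most $(p,r)$, and $h_{3-j}$ has losses at least $(2p+2r-\frac1s,\,r)$. At every input, the label distributions of the two worlds differ by at most $1/s$ in total variation. A non-neutral input repeats with probability at most $n^2/s$. Hence the two laws of the training set differ by at most $(n^2+n)/s$. For large $s$, the learner returns $h_{3-j}$ with probability at least $\frac12-\eta$ in one of the worlds, and thus for some realization of the target. \qed

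\paragraph{Discussion.}
Theorem~\ref{thm:proper} gives $(p,r)\Rightarrow(2p+2r,r)$ from $O(\eps^{-2}\log(|\Hcal|/\delta))$ examples. By Theorem~\ref{thm:properlower}, a proper learner can improve neither coordinate, in the whole range in which the bound on the precision loss is at most $1$. In the construction each hypothesis is the smaller one on half of the relevant inputs. An improper learner can decide input by input, whereas a proper one has to commit to one hypothesis everywhere.

\section{Application to weighted losses}
In practice the two kinds of error rarely have the same cost. For $\theta\in(0,1)$, let $\Lcal_\theta=\theta\Lp+(1-\theta)\Lr$. Since the event behind Theorem~\ref{thm:proper} concerns only the individual objectives, one training set serves all values of $\theta$.

\begin{corollary}\label{cor:weighted}
With probability at least $1-\delta$, for all $\theta\in(0,1)$, every minimizer $g\in\Hcal$ of $\theta\hLs+\hLr$ fulfills
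\[
\Lcal_\theta(g)\le\max\Big\{2,\frac{1+\theta}{1-\theta}\Big\}\,\min_{h\in\Hcal}\Lcal_\theta(h)+4\Ccal .
\]
For no $\theta$ is a smaller factor achievable by proper learners. In particular, the optimal proper factor for the average loss is $3$.
\end{corollary}

\noindent\textbf{Proof.}
Assume that $\hLs$ and $\hLr$ are uniformly accurate to within $\Ccal$, as in the proof of Theorem~\ref{thm:proper}. By \eqref{eq:sandwich} and the choice of $g$, for every $h\in\Hcal$,
\[
\Lcal_\theta(g)\le\theta\Lcal(h)+\theta\Ls(g)+\Lr(g)\le\theta\Lcal(h)+\theta\Ls(h)+\Lr(h)+4\Ccal\le2\theta\Lp(h)+(1+\theta)\Lr(h)+4\Ccal .
\]
This gives the upper bound. Theorem~\ref{thm:properlower} with $(p,r)=(\frac12,0)$ excludes factors below $2$. With $(p,r)=(0,\frac12)$ it excludes factors below $\frac{1+\theta}{1-\theta}$. \qed

\section{Conclusion}
We determined the optimal approximation factor for agnostic learning of precision and recall from positive examples. It is $1+1/\sqrt2$ in general and $3$ for proper learners. For proper learners we also found the optimal guarantee for pairs of losses and for all weighted averages.

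Some questions remain. For improper learners we do not know the exact set of implications $(p,r)\Rightarrow(p',r')$, nor the optimal factor for unequal weights. Our improper learner is defined through a minimax problem at every input, and we make no claim about its running time. Finally, it would be desirable to remove the gap between the sample sizes in parts a) and b) of Theorem~\ref{thm:upper}.

\appendix
\section{Appendix -- proofs of the main results}\label{sec:proofs}

\subsection{An elementary inequality}
Let $k=1+\sqrt2$. We use the identities $k=2\alpha-1=\alpha+\beta=\alpha/\beta=2+1/k$. For $z\in[0,1]$ define
\[
F(z)=\frac{kz}{k+1-z},\qquad V(z)=(1-z)^2\big(\beta+F(z)\big).
\]
Then $F(0)=0$, $F(1)=1$, $F(z)\le z$ and $\beta\le F'\le2\beta$. Moreover, $V\ge0$ and $V(0)=\beta$.

\begin{lemma}\label{lem:block}
Let $0\le W\le W'\le1$ and $0\le\Lambda\le\Lambda'\le1$. Put $w=W'-W$, $\lambda=\Lambda'-\Lambda$, $z=\sqrt{W\Lambda}$, $z'=\sqrt{W'\Lambda'}$ and $\mu=F(z')-F(z)$. Then
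\[
(\alpha-\mu)\,w\lambda+\mu\,(1-w)(1-\Lambda')\le V(z)-V(z').
\]
\end{lemma}

\begin{proof}
Write $s=1-z$, $t=1-z'$, $\Delta=z'-z$, $P=\sqrt{W'\Lambda}$ and $Q=\sqrt{W\Lambda'}$. Then
\begin{equation}\label{eq:PQ}
PQ=zz',\qquad \Delta^2-w\lambda=(P-Q)^2 .
\end{equation}
If $\Delta=0$, then $w\lambda=\mu=0$ and both sides of the claim vanish. So let $\Delta>0$, which implies $z',W',\mu>0$.

\emph{The right hand side.} From the definition of $F$,
\[
\mu=\frac{2\alpha k\Delta}{(k+s)(k+t)},\qquad \beta+F(z)=\alpha\,\frac{k-s}{k+s}.
\]
Since $V(z)-V(z')=\Delta(s+t)(\beta+F(z))-\mu t^2$ and $\Delta=s-t$, we get
\[
V(z)-V(z')-\alpha\Delta^2=\frac{2\alpha\Delta(kt-s^2)}{k+s}-\mu t^2=\mu\Big[t\Big(k-\frac{s^2}{k}\Big)-s^2\Big].
\]
Let $b=2+(2-z)/k$. Then $k-s^2/k=2s+bz$, and therefore
\begin{equation}\label{eq:rhs}
V(z)-V(z')=(\alpha-\mu)\Delta^2+\mu\,t\,(t+bz).
\end{equation}

\emph{The left hand side.} Let $\theta=W/W'=Q^2/z'^2\in[0,1]$, so that $1-w=(1-\theta)(1-W')+\theta$. By the inequality of arithmetic and geometric means, $(1-W')(1-\Lambda')\le t^2$. Also $1-\Lambda'\le1-z'^2=t^2+2tz'$. Hence
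\begin{equation}\label{eq:lhs}
(1-w)(1-\Lambda')\le t^2+2tQ^2/z' .
\end{equation}

\emph{Comparison.} By \eqref{eq:PQ}, \eqref{eq:rhs} and \eqref{eq:lhs}, it suffices to show
\begin{equation}\label{eq:goal}
2tQ^2\le t\,b\,PQ+z'\Big(\frac\alpha\mu-1\Big)(P-Q)^2 .
\end{equation}
We have $\Delta\le z'(1-z)$ and $(k+1-z)(1-z/2)\ge(k+1)(1-z)$. With $\frac{k+1}{2k}=\beta$, this gives
\[
\frac{z'\alpha}{\mu}=\frac{z'}{\Delta}\cdot\frac{(k+1-z)(k+t)}{2k}\ge\frac{\beta(k+t)}{1-z/2}.
\]
Since $\beta(k+t)-z'=\beta+\alpha t\ge kt$, it follows that $z'(\alpha/\mu-1)\ge\kappa t$ for $\kappa=\frac{k}{1-z/2}=\frac{2}{b-2}$. So \eqref{eq:goal} follows from
\[
(b-2)Q^2+b\,Q(P-Q)+\kappa(P-Q)^2\ge0 .
\]
This quadratic form in $Q$ and $P-Q$ is non-negative, because $2<b\le2+2/k=2\sqrt2$ and hence $b^2\le8=4(b-2)\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounding}}
If $U$ is empty, we predict $\Ycal$ and take $f_h=0$, which is valid by \eqref{eq:trivial}. So let $M=|U|\ge1$. The tuples $(\mu,(f_h)_{h\in\Hcal})$ of a prediction rule with certificates form a compact convex subset $\mathcal K_x$ of a finite-dimensional space. By passing to limits, it suffices to treat distributions $\nu$ whose masses on $U$ are positive and distinct. We name the elements of $U$ such that $U=[M]$ and $\nu(1)>\dots>\nu(M)>0$.

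\paragraph{Notation.}
Let $\lambda_j=j(\nu(j)-\nu(j+1))$ for $j<M$, let $\lambda_M=M\nu(M)$, and let $\lambda_\infty=1-\nu(U)$. These numbers sum to $1$, and $\lambda_j>0$ for $j\in[M]$. Let $J$ be a random element of $[M]\cup\{\infty\}$ with this distribution. Put $\Lambda_i=\Pr(J\le i)$ and $\varphi(i)=\Pr(J\ge i)$. With $1/\infty=0$, we have for $i\in[M]$
\begin{equation}\label{eq:layers}
\nu(i)=\E\frac{\one\{J\ge i\}}{J},\qquad \nu([i])=\E\frac{i\wedge J}{J},\qquad \varphi(i)=1-\nu([i])+i\,\nu(i).
\end{equation}
For $i\in[M]$ and integers $a\ge1$, define
\[
\gamma(a)=\E\frac{a\wedge J}{a\vee J},\qquad K(i,a)=\E\frac{i\wedge a\wedge J}{i\vee a}=\frac1{i\vee a}\sum_{y\le i\wedge a}\varphi(y).
\]
To any distribution $w$ on $[M]\cup\{\infty\}$ we associate a prediction rule. Let $W_i=\sum_{a\le i}w_a$ and $z_i=\sqrt{W_i\Lambda_i}$, so $z_0=0$. For $i\in[M]$ the rule predicts $[i]$ with probability
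\[
\mu_i=F(z_i)-F(z_{i-1}),
\]
and it predicts $\Ycal$ with the remaining probability. All sums over $i$ below range over $[M]$. Finally, put
\[
R=\sum_i\mu_i\big(1-\nu([i])\big),\qquad \Gamma(a)=\alpha\gamma(a)-\sum_i\mu_iK(i,a).
\]
The quantities $\mu_i$, $R$ and $\Gamma(a)$ depend continuously on $w$. Since $1-\nu([i])\le1-\Lambda_i\le1-z_i^2$,
\begin{equation}\label{eq:R}
R\le\int_0^1(1-z^2)\,dF(z)=\int_0^12zF(z)\,dz\le\frac23 .
\end{equation}

\paragraph{Step 1: an averaged bound.}
We claim that every $w$ fulfills
\begin{equation}\label{eq:averaged}
\sum_{a\in[M]}w_a\Gamma(a)+R\le\beta .
\end{equation}
For $1\le i<M$, cut between $i$ and $i+1$ with probability $1/(i+1)$, independently. This divides $[M]$ into consecutive blocks. We regard $\infty$ as lying after all blocks. For $i\le j\le M$, there is no cut between $i$ and $j$ with probability $i/j$. Hence, for $i,a\in[M]$ and $j\in[M]\cup\{\infty\}$,
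\begin{align*}
\Pr(\text{$j$ is in the block of $a$})&=\frac{a\wedge j}{a\vee j},\\
\Pr(\text{$j$ is after the block of $i$})&=1-\frac{i\wedge j}{j},\\
\Pr(\text{$i$ and $a$ share a block, and $j$ is not before it})&=\frac{i\wedge a\wedge j}{i\vee a}.
\end{align*}
For a block $I=\{l+1,\dots,l'\}$, let $w_I,\lambda_I,\mu_I$ be its masses under $w,\lambda,\mu$. By the three identities, the left hand side of \eqref{eq:averaged} is the expectation of
\[
\sum_I\Big[\alpha w_I\lambda_I+\mu_I(1-\Lambda_{l'})-\mu_Iw_I(1-\Lambda_l)\Big]
=\sum_I\Big[(\alpha-\mu_I)w_I\lambda_I+\mu_I(1-w_I)(1-\Lambda_{l'})\Big].
\]
By Lemma~\ref{lem:block}, the term of block $I$ is at most $V(z_l)-V(z_{l'})$. For every outcome of the cuts, these bounds sum to $V(0)-V(z_M)\le\beta$. This proves \eqref{eq:averaged}.

\paragraph{Step 2: a fixed point.}
Let $\Phi(w)$ be the vector with coordinates $\Gamma(a)$ for $a\in[M]$ and coordinate $\frac1{25}$ for $\infty$. Map $w$ to the Euclidean projection of $w+\Phi(w)$ onto the probability simplex. By Brouwer's theorem this map has a fixed point, and we fix it as our $w$ from now on. It satisfies $\langle\Phi(w),w'-w\rangle\le0$ for all distributions $w'$, so it is supported on the largest coordinates of $\Phi(w)$. We claim that
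\begin{equation}\label{eq:pointwise}
\Gamma(a)+R\le\beta\qquad\text{for all }a\in[M].
\end{equation}
If $w_\infty=0$, then $\max_{a\in[M]}\Gamma(a)=\sum_aw_a\Gamma(a)$, and \eqref{eq:averaged} applies. If $w_\infty>0$, then $\Gamma(a)\le\frac1{25}$ for all $a\in[M]$, and we use \eqref{eq:R} and $\frac23+\frac1{25}<\beta$.

\paragraph{Step 3: the rule is spread out.}
We show that
\begin{equation}\label{eq:spread}
\varphi(y)\,\mu_y\le\alpha\lambda_y\qquad\text{and}\qquad\mu_y\le150\,\lambda_y\qquad\text{for all }y\in[M].
\end{equation}

\emph{Case $w_y>0$.} Then $\Gamma(y)\ge\frac1{25}$, and $y$ maximizes $\Gamma$ on $[M]$. Since $\Gamma(M+1)=\frac{M}{M+1}\Gamma(M)$, it also maximizes $\Gamma$ on $[M+1]$. For a function $G$ on the positive integers, put
\[
DG=G(y)-c_-G(y-1)-c_+G(y+1),\qquad c_\pm=\frac{(y\pm1)(2y\mp1)}{4y^2},
\]
where the term with $c_-=0$ is omitted if $y=1$. We have $c_-+c_+=1-\frac1{2y^2}$. Hence $D\Gamma\ge0$, and $D$ is non-negative on non-negative constants. Direct calculation shows that $D$ vanishes on $a\mapsto a$. On $a\mapsto1/a$ it vanishes if $y\ge2$ and is positive if $y=1$.

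Consequently, $D$ vanishes on $a\mapsto\frac{a\wedge j}{a\vee j}$ for $j\ne y$. Evaluating the term $j=y$ gives
\[
D\gamma=\lambda_y\Big(1-c_-\frac{y-1}{y}-c_+\frac{y}{y+1}\Big)=\frac{2y+1}{4y^3}\,(2y-1)\,\lambda_y .
\]
Next,
\[
\frac{i\wedge a\wedge j}{i\vee a}=\min\Big\{\frac{i\wedge j}{i},\ \frac{i\wedge j}{a},\ \frac ai\Big\}.
\]
As functions of $a$, all three terms have $D\ge0$. So does their minimum, as one sees by comparing it with the term that is smallest at $y$. Thus $DK(i,\cdot)\ge0$ for all $i$. For $i=y$, write $\pi=K(y,y)$. Then $K(y,y+1)=\pi y/(y+1)$, and $K(y,y-1)=\pi-\varphi(y)/y$ if $y\ge2$. This gives
\[
DK(y,\cdot)=\frac{2y+1}{4y^3}\big(y\pi+(y-1)\varphi(y)\big).
\]
From $D\Gamma\ge0$ we conclude
\[
\mu_y\big(y\pi+(y-1)\varphi(y)\big)\le\alpha(2y-1)\lambda_y .
\]
Since $\varphi$ is non-increasing, $\pi\ge\varphi(y)$, which gives the first bound in \eqref{eq:spread}. Also $\pi\ge\gamma(y)\ge\Gamma(y)/\alpha\ge\frac1{25\alpha}$, which gives $\mu_y\le50\alpha^2\lambda_y\le150\lambda_y$.

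\emph{Case $w_y=0$.} Let $\rho_i=\sqrt{W_i/\Lambda_i}$ for $i\in[M]$ and $\rho_0=0$, so that $z_i=\rho_i\Lambda_i$. We first show by induction that $\beta\rho_i\varphi(i)\le\alpha$ for all $i$. If $\rho_i\le\rho_{i-1}$, this follows from the monotonicity of $\varphi$. If $\rho_i>\rho_{i-1}$, then $w_i>0$ and $\mu_i\ge\beta(z_i-z_{i-1})\ge\beta\rho_i\lambda_i$, so it follows from the first case.

Now, if $y=1$, then $\mu_y=0$. Otherwise $W_y=W_{y-1}$ gives
\[
\mu_y\le2\beta\sqrt{W_{y-1}}\big(\sqrt{\Lambda_y}-\sqrt{\Lambda_{y-1}}\big)\le\beta\rho_{y-1}\lambda_y .
\]
Hence $\varphi(y)\mu_y\le\beta\rho_{y-1}\varphi(y-1)\lambda_y\le\alpha\lambda_y$. If $\varphi(y)\ge\frac12$, this implies $\mu_y\le2\alpha\lambda_y$. If not, then $\Lambda_{y-1}>\frac12$, so $\rho_{y-1}\le\sqrt2$ and $\mu_y\le\lambda_y$. This completes the proof of \eqref{eq:spread}.

\paragraph{Step 4: the certificates.}
Let $f_0=\sum_i\mu_i(1-\one_{[i]})$, so that $\nu(f_0)=R$. By \eqref{eq:trivial}, every regular $T$ fulfills
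\begin{equation}\label{eq:ruleloss}
\E_{B\sim\mu}\,\ell(B,T)\le1+u_T(f_0)-\sum_i\mu_i\frac{|[i]\cap T|}{i}.
\end{equation}
Let $A=h(x)$ for some $h\in\Hcal$. If $A$ is not regular, then $\ell(A,T)\ge1$. So $f_0-\beta$ is a certificate, and its mean is negative by \eqref{eq:R}.

Let $A$ be regular. Then $A\subset[M]$. Put $a=|A|$ and define for $y\in[M]$
\[
q(y)=\frac\alpha a-\sum_{i\ge y}\frac{\mu_i}{i\vee a}\ \in\Big[\frac\beta a,\frac\alpha a\Big],\qquad
m(y)=y\wedge220a,\qquad
\chi_y=1-\one_{[m(y)]}+m(y)\one_{\{y\}} .
\]
The function $\chi_y$ is non-negative. If $y\in T$, then $u_T([m(y)])\le m(y)/|T|=m(y)u_T(\{y\})$. Hence $\one\{y\in T\}\le u_T(\chi_y)$ for all regular $T$. We have $\ell(A,T)=2-u_T(A)-|A\cap T|/a$ and $|[i]\cap T|/i\ge|[i]\cap A\cap T|/(i\vee a)$. With \eqref{eq:ruleloss}, this yields
\[
\E_{B\sim\mu}\,\ell(B,T)-\alpha\,\ell(A,T)\le1-2\alpha+u_T(f_0)+\alpha u_T(A)+\sum_{y\in A\cap T}q(y)\le u_T(f),
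\]
where
\[
f=1-2\alpha+f_0+\alpha\one_A+\sum_{y\in A}q(y)\chi_y .
\]
This function is constant outside $U$ and takes values in $[1-2\alpha,\,2+220\alpha]\subset[-400,400]$. So it is a certificate.

It remains to show $\nu(f)\le0$. Let $\tilde\varphi(y)=\nu(\chi_y)=1-\nu([m(y)])+m(y)\nu(y)$. This number lies in $[0,1]$, and by \eqref{eq:layers} it equals $\varphi(y)$ for $y\le220a$. Then
\[
\nu(f)=1-2\alpha+R+\sum_{y\in A}S(y),\qquad\text{where}\quad S(y)=\alpha\nu(y)+q(y)\tilde\varphi(y).
\]
For $y<M$ we have $\tilde\varphi(y)-\tilde\varphi(y+1)=m(y)\lambda_y/y$, and therefore
\[
S(y)-S(y+1)=\frac{\alpha\lambda_y}{y}+q(y+1)\,m(y)\,\frac{\lambda_y}{y}-\frac{\tilde\varphi(y)\mu_y}{y\vee a}.
\]
If $y\le220a$, the first term is at least the subtracted one, by the first bound in \eqref{eq:spread}. If $y>220a$, the second term is, by the second bound in \eqref{eq:spread} and $q(y+1)m(y)\ge220\beta\ge150$. So $S$ is non-increasing, and
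\[
\sum_{y\in A}S(y)\le\sum_{y\le a}S(y)=\alpha\big(\nu([a])+K(a,a)\big)-\sum_i\mu_iK(i,a)=\alpha+\Gamma(a).
\]
The last step uses $\frac{a\wedge J}{J}+\frac{a\wedge J}{a}=1+\frac{a\wedge J}{a\vee J}$. By \eqref{eq:pointwise}, $\nu(f)\le R+\Gamma(a)-\beta\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $N=|\Hcal|$.

\paragraph{Statement a).}
Fix an input $x$ and a distribution $\omega$ on $\Hcal$. The expression $\sum_h\omega_h\nu(f_h)$ is linear in the tuple $(\mu,(f_h))\in\mathcal K_x$ and linear in $\nu$. It depends on $\nu$ only through the masses of the points of $U$ and of the set $\Ycal\setminus U$. By Lemma~\ref{lem:rounding} and the minimax theorem, there is a tuple in $\mathcal K_x$ with
\begin{equation}\label{eq:scalarized}
\sum_h\omega_hf_h(v)\le0\qquad\text{for all }v\in\Ycal .
\end{equation}
We fix one such tuple for each pair $(x,\omega)$.

Let $n\ge\ln(N/\delta)$ and $\eta=\sqrt{\ln(N/\delta)/n}$. In round $t=1,\dots,n$, the learner uses the weights $\omega^t_h\propto\exp(\eta\sum_{s<t}G_{s,h})$. The tuples for $\omega^t$ define a randomized predictor $g_t$ and certificates $f^t_{x,h}$ at all inputs $x$. The learner then reads the $t$-th example and sets $G_{t,h}=f^t_{x_t,h}(v_t)/400\in[-1,1]$. It returns the uniform mixture $g$ of $g_1,\dots,g_n$.

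By \eqref{eq:scalarized} and $e^u\le1+u+u^2$ for $|u|\le1$, the sum $\sum_h\exp(\eta\sum_{s\le t}G_{s,h})$ grows by a factor of at most $1+\eta^2$ per round. Hence, for all $h$,
\[
\sum_tG_{t,h}\le\frac{\ln N}{\eta}+\eta n\le2\sqrt{n\ln(N/\delta)} .
\]
Let $\bar G_{t,h}$ be the conditional mean of $G_{t,h}$ given the first $t-1$ examples. By \eqref{eq:certificate}, $\Lcal(g_t)-\alpha\Lcal(h)\le400\,\bar G_{t,h}$. By the Azuma--Hoeffding inequality and a union bound over $h$, with probability at least $1-\delta$ we have $\sum_t(\bar G_{t,h}-G_{t,h})\le\sqrt{2n\ln(N/\delta)}$ for all $h$. On this event,
\[
\Lcal(g)\le\alpha\Lcal(h)+1400\sqrt{\ln(N/\delta)/n}\qquad\text{for all }h\in\Hcal,
\]
which proves a).

\medskip
For b), we need a deterministic prediction at inputs that occur often. At such an input the recall of all hypotheses can be estimated, and the only remaining unknown is the size of the target.

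\begin{lemma}\label{lem:heavy}
Given sets $A_h$ and numbers $\rho_h$ for $h\in\Hcal$, one can choose a set $B$ with the following property. Every regular $T$ with $\rho_h\le u_T(A_h)\le\rho_h+2\eps$ for all $h$ fulfills $\ell(B,T)\le\alpha\min_h\ell(A_h,T)+72\eps$.
\end{lemma}

\begin{proof}
Let $I$ be the set of all $h$ for which $A_h$ is regular and $\rho_h\ge\frac1{20}$. For $h\notin I$ we have $\ell(A_h,T)\ge0.95-2\eps$. If $I$ is empty, $B=\Ycal$ suffices. Otherwise define, for $h\in I$, the decreasing affine function $e_h(t)=2-\rho_h(1+t/|A_h|)$, and let $t^*=\min_{h\in I}|A_h|/\rho_h$. Since $u_T(A_h)|T|\le|A_h|$, we have $|T|\le t^*\le20|A_h|$. From $\ell(A_h,T)=2-u_T(A_h)(1+|T|/|A_h|)$ we obtain
\[
e_h(|T|)-42\eps\le\ell(A_h,T)\le e_h(|T|).
\]
Also, $e_h(0)\ge1$ and $e_h(t^*)\ge1-\rho_h\ge0$. Let $g\in I$ minimize $e_h(t^*)$.

If $e_g(t^*)\ge0.6$, then every $A_h$ has loss at least $0.6-42\eps$. In this case $B=\Ycal$ suffices, because $0.6\alpha\ge1$ and $42\alpha\le72$.

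Otherwise take $B=A_g$. Then $\rho_g>0.4$, so $e_g(0)<1.6$. For $h\in I$, the inequality $e_g\le\alpha e_h$ holds at $0$ and at $t^*$, and hence at $|T|$. For $h\notin I$ we use $\ell(B,T)\le e_g(0)<1.6\le0.95\alpha$.
\end{proof}

\paragraph{Statement b).}
We prove the bound with error $75\eps$ and failure probability $4\delta$. The statement follows by rescaling. Let
\[
\tau=\frac{\eps^2}{\ln(1/\delta)},\qquad n_0=\Big\lceil\eps^{-2}\ln\frac{18N}{\tau\delta}\Big\rceil,\qquad n_1=\lceil8n_0/\tau\rceil .
\]
Draw $n_1$ examples. Call an input \emph{frequent} if it occurs at least $n_0$ times among them, and \emph{rare} otherwise. At most $1/\tau$ inputs have mass above $\tau$, and by the Chernoff bound each of them is rare with probability at most $e^{-n_0}\le\tau\delta$. So with probability at least $1-\delta$, all rare inputs have mass at most $\tau$.

There are at most $9/\tau$ frequent inputs. Given the training inputs, the labels are independent. By Hoeffding's inequality, with probability at least $1-\frac{18N}{\tau}e^{-2n_0\eps^2}\ge1-\delta$, the empirical recall of every $h$ at every frequent $x$ is within $\eps$ of $u_{T(x)}(h(x))$. At each frequent $x$ we define $g(x)$ by Lemma~\ref{lem:heavy}, with $A_h=h(x)$ and with $\rho_h$ equal to the empirical recall minus $\eps$.

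Next, run the learner from a) on $O(\eps^{-2}\log(N/\delta))$ fresh examples, setting $G_{t,h}=0$ whenever $x_t$ is frequent. The same analysis shows that, with probability at least $1-\delta$, it returns distributions $\mu_x$ with
\[
\sum_{x\text{ rare}}\Dcal(x)\Big(\E_{B\sim\mu_x}\ell(B,T(x))-\alpha\,\ell(h(x),T(x))\Big)\le\eps\qquad\text{for all }h\in\Hcal .
\]
Finally, draw $g(x)\sim\mu_x$ independently for all rare $x$. The terms $\Dcal(x)\ell(g(x),T(x))$ lie in $[0,2\Dcal(x)]$, and $\sum_{x\text{ rare}}(2\Dcal(x))^2\le4\tau$. By Hoeffding's inequality, their sum exceeds its mean by more than $2\eps$ with probability at most $e^{-2\eps^2/\tau}\le\delta$. Adding the contributions of frequent and rare inputs gives $\Lcal(g)\le\alpha\Lcal(h)+75\eps$ for all $h\in\Hcal$. \qed

\subsection{Proof of Theorem~\ref{thm:proper}}
We first show that, for all sets $A,B$ and all regular $T$,
\begin{equation}\label{eq:test}
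u_T(\psi_{A,B})\ \le\ \lp(B,T)\ \le\ u_T(\psi_{A,B})+\lr(B,T)+\ell(A,T).
\end{equation}
If $B$ is not regular, then $u_T(\psi_{A,B})=\lp(B,T)$. If $B$ is regular and $A$ is not, then $\psi_{A,B}=0$ and $\ell(A,T)\ge1$. In both cases \eqref{eq:test} holds. So let both sets be regular.

If $|B|\le|A|$, then $\psi_{A,B}=0$, and the claim follows from
\[
1-\lp(B,T)=u_T(B)\frac{|T|}{|B|}\ge u_T(B)\frac{|A\cap T|}{|A|}=\big(1-\lr(B,T)\big)\big(1-\lp(A,T)\big).
\]

If $|A|<|B|$, let $a,o,z,d,e,t$ be the sizes of
\[
A,\quad A\cap B,\quad T\cap A,\quad T\cap A\cap B,\quad T\cap(B\setminus A),\quad T,
\]
each divided by $|B|$. Then $\lp(B,T)=1-d-e$. From $z\le a$, $z\le t$, $d\le o$ and $e\le1-o$ we get
\[
u_T(\psi_{A,B})=\frac{(1-o)z-ae}{t}\le\frac zt(1-o-e)\le1-d-e,
\]
which is the first inequality. For the second, we use $o\le d+a-z$, $z+e\le t$ and $a\le1$:
\[
oz+ae\le(d+e)z+(a-z)(z+e)\le t\Big(d+e+1-\frac za\Big).
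\]
Therefore $\ell(A,T)+u_T(\psi_{A,B})=2-\frac za-\frac{oz+ae}{t}\ge1-d-e$. This proves \eqref{eq:test}. Setting $A=h(x)$ and $B=g(x)$ and averaging over $x$ yields \eqref{eq:sandwich}.

The estimates $\hLs$ and $\hLr$ are built from at most $2|\Hcal|^2$ empirical means of variables in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hLs-\Ls|\le\Ccal$ and $|\hLr-\Lr|\le\Ccal$ on all of $\Hcal$. We assume this event.

For a), since $\Hcal$ is finite, some empirically Pareto-optimal $g$ has $\hLs(g)\le\hLs(h)$ and $\hLr(g)\le\hLr(h)$. Then $\Lr(g)\le\Lr(h)+2\Ccal$ and $\Ls(g)\le\Ls(h)+2\Ccal\le\Lp(h)+2\Ccal$. Inserting both bounds into \eqref{eq:sandwich} gives $\Lp(g)\le2\Lcal(h)+4\Ccal$.

For b), the hypothesis $h$ satisfies the constraint. Hence $\Ls(g)\le p+2\Ccal$ and $\Lr(g)\le r+2\Ccal$, and \eqref{eq:sandwich} gives $\Lp(g)\le2p+2r+4\Ccal$. \qed

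\end{document}
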